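# The Cost of Greedy Splitting Under Dependent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence rate of CART for additive regression in a fixed dimension $d$, without assuming that every cell admits a good split. The best general guarantee is $O(1/\log n)$, due to Klusowski and Tian, and it has been open whether this slow rate is an artifact of the analysis. We show that it is exact. With two covariates, a joint density arbitrarily close to uniform, and a noiseless response that depends on one covariate, every stopping rule, pruning and choice of leaf values leaves risk $\Omega(1/\log n)$. The cause is a *decoy*: an irrelevant covariate that depends weakly on the relevant one at every scale. Logarithmic lower bounds persist for random forests, noisy responses and smooth regression functions. We then determine how regularity of the design removes the obstruction. For a $\gamma$-Hölder density, CART with an impurity threshold of order $\log n/n$ has worst-case risk $n^{-2\bar\gamma/(4\bar\gamma+d-1)}$ up to logarithms, where $\bar\gamma=\min\{\gamma,1/2\}$.

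## 1 Introduction

### 1.1 Background

CART (Breiman et al., 1984) grows a regression tree by repeatedly choosing the axis-parallel split that most reduces the training error. It is also the building block of random forests (Breiman, 2001). Additive models are the standard test case for its theory, because they rule out interactions, such as XOR, that no single split can detect.

Even for these models the rate of CART is not understood. Klusowski and Tian (2024) proved the rate $1/\log n$ for components of bounded variation and arbitrary covariate distributions. Polynomial rates are known under the *sufficient impurity decrease* (SID) condition, which requires every box to have a split that removes a fixed fraction of its variance. Mazumder and Wang (2023), working with densities bounded above and below, note that only the logarithmic rate is known under bounded variation alone, and that it seems hard to improve. Yet the known lower bounds on the integrated risk are polynomial when the dimension is fixed. This leaves an exponential gap in sample complexity, which we close.

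### 1.2 Main contributions

**The logarithmic rate is exact.** For every $d\ge2$, the worst-case risk of optimally pruned CART over additive models with a bounded density is $\Theta(1/\log n)$ (Theorem 4.2). The hard regression function is itself a tree with $O(\sqrt{\log n})$ leaves, so the loss is due to greedy splitting.

**Robustness of the obstruction.** Logarithmic lower bounds hold with noise, with feature subsampling, for smooth functions, and for one distribution along infinitely many sample sizes (Theorem 4.3).

**Sharp polynomial rates for regular designs.** For Hölder densities we find the worst-case exponent of CART with an impurity threshold, with no SID condition (Theorems 4.1 and 4.4). Dependence worsens the exponent exactly when $\gamma<1/2$.

### 1.3 Related literature

**Upper bounds.** Scornet, Biau and Vert (2015) proved consistency for additive models with uniform covariates. Klusowski and Tian (2024) is the closest work, and Lemma A.2 is the population form of their gain inequality. Their analysis is related to the boosting view of trees of Kearns and Mansour (1999). Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates under SID. Xu, Cai and Tan (2026) obtain pointwise rates for the impurity threshold under structural assumptions.

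**Lower bounds.** Tan, Agarwal and Yu (2022) give polynomial lower bounds for trees on additive models. Cattaneo, Klusowski and Tian (2022) prove slow pointwise convergence, which does not imply slow integrated convergence. Tan, Klusowski and Balasubramanian (2024) prove hardness for greedy trees using interactions in growing dimension.

**Change-point methods.** The CART criterion is a CUSUM statistic, and its cancellation on alternating signals is a known weakness of binary segmentation (Fryzlewicz, 2014). We use scale-dependent confidence widths, as in multiscale testing (Dümbgen and Spokoiny, 2001). In the upper bound we charge the error of an unsplit cell to the threshold it failed to reach. Gafni, Iyengar and Zeevi (2026) account for missed change points in this way.

## 2 Problem formulation

Fix $d\ge2$. We observe $n$ independent copies of $(X,Y)\sim P$, where $X\in(0,1]^d$ has density $p$ and $|Y|\le1$. Let $f(x)=\mathbb E[Y\mid X=x]$. The risk of an estimator is
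$$\mathcal R_n(\hat f,P)=\mathbb E\int(\hat f-f)^2p\,dx .$$
The class $\mathcal P_0$ consists of the distributions with
$$\tfrac12\le p\le\tfrac32,\qquad f(x)=\sum_{j=1}^d f_j(x_j),\qquad \sum_{j=1}^d \mathrm{TV}(f_j)\le1 .$$
For $\gamma\in(0,1]$, the subclass $\mathcal P_\gamma$ also requires $|p(x)-p(x')|\le\|x-x'\|_\infty^\gamma$.

### 2.1 An illustrative example

Here is an informal version of the hard instance. Let $Y=\pm a$ on about $k$ alternating intervals of $x_1$. If the intervals are placed well, a cut on $x_1$ explains only a fraction $k^{-2}$ of the variance.

Now let the proportion of positive responses on the line $X_2=t$ be a random walk in the binary digits of $t$, with steps a large multiple of $1/k$. Each cut on $x_2$ reveals roughly one more digit and beats every cut on $x_1$. The walk stays bounded for about $k^2$ steps. If $k^2\asymp\log n$, the tree therefore runs out of data before it examines $x_1$. Unit variation allows $a\asymp1/k$, which gives risk $a^2\asymp1/\log n$.

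## 3 The CART algorithm

### 3.1 Algorithm structure

A box is a product $A=\prod_jI_j$ of intervals of the form $(u,w]$. Write $P(A)$ and $P_n(A)$ for its population and empirical masses, and $\bar f_A$ and $\bar Y_A$ for the corresponding mean responses. The split $(j,c)$ produces $A_L=A\cap\{x_j\le c\}$ and $A_R=A\setminus A_L$. Its score is
$$\hat D(A,j,c)=\sqrt{\frac{P_n(A_L)P_n(A_R)}{P_n(A)}}\;\big|\bar Y_{A_L}-\bar Y_{A_R}\big| .$$
The score is zero if a child is empty, and $\hat D^2$ is the decrease in training error. Let $D$ be the population analogue. With $q=P(A_L)/P(A)$, set
$$\Gamma(A,j,c)=\frac{D(A,j,c)}{\sqrt{P(A)}}=\frac{|\mathrm{Cov}(f,\mathbf 1_{A_L}\mid A)|}{\sqrt{q(1-q)}},\qquad \Gamma(A)=\sup_{j,c}\Gamma(A,j,c).$$

A *CART tree* starts from $(0,1]^d$ and splits each internal node at a maximizer of $\hat D$ among splits that leave data in both children. Tie-breaking and stopping are arbitrary and may even depend on $P$. We consider three estimators.

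- A *CART estimator* is any function that is constant on the leaves of a CART tree.
- A *forest* is an average of CART trees with sample means in their leaves. Each tree uses $n$ observations drawn without replacement from a possibly larger sample. At each node the maximization runs over a set of $\mathtt{mtry}$ offered coordinates.
- The *threshold tree* $T_\lambda$ splits a node if and only if $\max\hat D^2\ge\lambda$. Its leaf means define $\hat f_\lambda$.

Let $\mathcal R_n^\star=\sup_{P\in\mathcal P_0}\inf_{\hat f}\mathcal R_n(\hat f,P)$, with the infimum over CART estimators. The oracle inequality of Klusowski and Tian (2024) shows that on $\mathcal P_0$ the depth-$K$ tree with leaf means has risk at most
$$C\left(\frac1{K+3}+\frac{2^K\log^2n\,\log(nd)}{n}\right).\tag{1}$$
Taking $K=\lfloor\frac12\log_2n\rfloor$ gives $\mathcal R_n^\star=O(1/\log n)$.

### 3.2 Masking by decoy variables

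Cut $(0,1]$ into *blocks* at finitely many knots, including $0$ and $1$. On every block, let $\psi$ be a rescaled copy of one profile. The profile is either the square wave ($+1$ on the first half, $-1$ on the second) or one period of the sine. On each block $\psi$ has mean zero and mean square $s\in\{1,\frac12\}$.

Let $\delta(c)$ be the distance from $c$ to the nearest knot, and put
$$\theta=\sup_{0<c<1}\frac{\delta(c)}{\sqrt{\min\{c,1-c\}}}.$$
We use two sets of knots. Both have blocks of length at most $1/k$ and give $\mathrm{TV}(\psi)\le8k$.

- *Equal knots* $i/k$, for which $\theta\le k^{-1/2}$.
- *Quadratic knots* $i^2/(2k^2)$ and $1-i^2/(2k^2)$ with $0\le i\le k$, for which $\theta\le2/k$. Indeed, for $c\le\frac12$ in the $i$th block, $\delta(c)\le\min\{c,(2i-1)/(4k^2)\}$, so $\delta(c)^2\le9c/(8k^2)$.

Choose disjoint coordinate sets $F\ni1$ and $S$, the latter being the decoys. Let $M$ have mean zero on $(0,1]$ and satisfy $|M|\le\kappa/d$, where $\kappa\le\frac12$. Define
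$$p(x)=1+\psi(x_1)\sum_{j\in S}M(x_j),\qquad f(x)=a\sum_{j\in F}\psi(x_j).\tag{2}$$
All one-dimensional marginals are uniform, and $|p-1|\le\kappa$.

Call a box *blind* if it restricts only coordinates in $S$. Its probability equals its volume $|A|$. For $I=(u,w]$, let $\bar M_I$ be the mean of $M$ on $I$ and define the roughness
$$\omega(I)=\frac1{|I|}\max_{c\in I}\left|\int_u^c(M-\bar M_I)\right| .$$

**Proposition 3.1 (Masking).** *In model (2), every blind box $A$ satisfies*
$$\sup_c\Gamma(A,j,c)\le5a\theta\quad(j\notin S),\qquad \sup_c\Gamma(A,j,c)\ge a\,\omega(I_j)\quad(j\in S).$$

Appendix A.5 contains the proof.

## 4 Risk analysis

Constants $c,C$ depend only on $d$ and on the parameters $\gamma,\kappa,\beta$ of the statement at hand. Set
$$\bar\gamma=\min\{\gamma,\tfrac12\},\qquad \alpha=\frac{2\bar\gamma}{4\bar\gamma+d-1}.$$

### 4.1 Upper bound

**Theorem 4.1 (Upper bound for Hölder designs).** *Let $\gamma\in(0,1]$. There is $C_0$ such that, for $n\ge3$ and $C_0\log n/n\le\lambda\le1$,*
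$$\sup_{P\in\mathcal P_\gamma}\mathcal R_n(\hat f_\lambda,P)\le C\lambda^\alpha\log^d(e/\lambda).$$

*Proof sketch.* A nearly optimal cut lies close to a place where the conditional mean varies. In a cell of large variance, this forces the cut near a point of a fixed grid, and a logarithmic potential limits how often each grid point is used. The resulting count controls the variance, while the threshold controls the bias of unsplit cells. See Appendix A.2.

### 4.2 Lower bounds

**Theorem 4.2 (The logarithmic rate is exact).** *Fix $d\ge2$ and $\kappa\in(0,\frac12]$. For all large $n$ there is $P\in\mathcal P_0$, with uniform marginals, $|p-1|\le\kappa$ and $Y$ a function of $X_1$, such that every CART estimator and every forest with $\mathtt{mtry}=d$ has risk at least $c/\log n$. Together with (1),*
$$\mathcal R_n^\star=\Theta(1/\log n).$$

*Proof sketch.* We take $M$ to be a stopped dyadic martingale that is rough at every scale around most points. Its increments are enlarged at the finest scales, so that the decoy also beats the sampling error in small cells. Most lines parallel to the $x_1$-axis then meet far fewer leaves than $f$ has oscillations. See Appendix A.3.

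Below, "every noise law" means every conditional law of $Y$ on $[-1,1]$ with mean $f(X)$.

**Theorem 4.3 (Extensions).** *The class $\mathcal P_0$ contains instances with the following properties, where $n$ is large in (a)–(c).*

*(a) For every noise law, every forest with $\mathtt{mtry}\ge2$ whose trees have at most $n/\log^3n$ leaves has risk at least $c/\log n$.*

*(b) If $d\ge7$, then for every noise law, every CART estimator has risk at least $c/\log n$.*

*(c) For a given integer $\beta\ge1$, the response is a function of $X_1$ with its first $\beta$ derivatives bounded by one. Every CART estimator, and every forest with $\mathtt{mtry}\ge2$, has risk at least $c(\log n)^{-4\beta}$.*

*(d) Let $d=2$ and $\epsilon_n\to0$. Under one fixed distribution, for infinitely many $n$, every CART estimator has risk at least $\epsilon_n/\log n$.*

**Theorem 4.4 (Lower bound for Hölder designs).** *For $\gamma,n,\lambda$ as in Theorem 4.1,*
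$$\sup_{P\in\mathcal P_\gamma}\mathcal R_n(\hat f_\lambda,P)\ge c\lambda^\alpha .$$
*For $\gamma\ge\frac12$ this holds already with uniform covariates.*

These two theorems are proved in Appendices A.3 and A.4.

### 4.3 Discussion

- For $\gamma\ge\frac12$, the exponent is $1/(d+1)$ with or without dependence. Below $\frac12$ it decreases, and it tends to zero as $\gamma\to0$.
- Rescaling $Y$ does not change the splits, and for binary labels the criterion is the Gini index. The proof of Theorem 4.2 thus gives a noiseless concept in the plane, a union of $2k$ strips, on which every CART classifier has constant error at sample size $e^{\Omega(k^2)}$.
- On $\mathcal P_\gamma$ we determine the rate of the threshold rule only, and other prunings might do better. The forest results do not cover $\mathtt{mtry}=1$ or sampling with replacement.

## 5 Conclusion and future work

Bounding the design density above and below does not give CART a polynomial rate, even for a function of one variable in the plane. The exact rate for additive models is then $1/\log n$, and any Hölder regularity of the density restores a polynomial rate. It remains to find the best exponent over all prunings for Hölder designs, and to decide whether occasional forced splits defeat decoys.

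## A Appendix

### A.1 Notation and a confidence bound

We write $|T|$ for the number of leaves of $T$, and $\sum_{A\in T}$ for a sum over its leaves. We set $\bar Y_A=0$ when $A$ contains no data.

**Lemma A.1 (Local confidence bound).** *Suppose $|Y|\le b$. Fix a box $R$ and $t\ge1$, and let $\varepsilon=C\sqrt{(\log(2+nP(R))+t)/n}$. With probability at least $1-e^{-t}$, all boxes $A\subseteq R$ and all their splits satisfy*
$$\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le\varepsilon,\qquad \sqrt{P(A)}\,|\bar Y_A-\bar f_A|\le8b\varepsilon,\qquad|\hat D-D|\le20b\varepsilon .$$

*Proof.* In each coordinate, cut $R$ into $\lceil nP(R)\rceil$ slabs of mass at most $1/n$. This gives at most $(2+nP(R))^{2d}$ grid boxes. Every $A\subseteq R$ lies between two of them, the inner one possibly empty, whose masses differ by at most $2d/n$.

Let $w$ be either $1$ or $(Y+b)/(2b)$, so that $0\le w\le1$. For a fixed box and $u\ge1$, Bernstein's inequality gives
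$$\big|\sqrt{P_n(w\mathbf 1_A)}-\sqrt{P(w\mathbf 1_A)}\big|\le C\sqrt{u/n}$$
with probability at least $1-2e^{-u}$. A union bound over grid boxes and monotonicity extend this to all $A\subseteq R$, with right side $\varepsilon$. Taking $w=1$ gives the first claim.

Let $\tau,\hat\tau\in[0,1]$ be the population and sample means of the second choice of $w$ on $A$. The two bounds give $\sqrt{P(A)}\,|\sqrt{\hat\tau}-\sqrt\tau|\le2\varepsilon$. Hence $\sqrt{P(A)}\,|\hat\tau-\tau|\le4\varepsilon$, which is the second claim.

Finally, $xy/\sqrt{x^2+y^2}$ is $1$-Lipschitz in each nonnegative argument and is at most $\min\{x,y\}$. Applying this to the square roots of the two child masses gives $|\hat D-D|\le2\varepsilon\cdot2b+16b\varepsilon$. ∎

Take $R=(0,1]^d$, $b=1$ and $t=\log n$, and choose $C_0$ so that $20\varepsilon\le\sqrt\lambda/4$. We obtain an event $\mathcal E$ of probability at least $1-1/n$ on which:

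- **(E1)** every split $(j,c)$ made by $T_\lambda$ at a node $A$ has $D^2\ge\lambda/2$ and $\Gamma(A,j,c)\ge\Gamma(A)/2$;
- **(E2)** every leaf $A$ has $P(A)\Gamma(A)^2\le4\lambda$ and $P(A)(\bar Y_A-\bar f_A)^2\le\lambda$.

### A.2 Proof of Theorem 4.1

Take each $f_j$ left-continuous and let $\nu_j=|df_j|$ be its variation measure. Put
$$v(A)=\mathrm{Var}(f\mid A),\qquad V(A)=\sum_j\nu_j(I_j)\le1 .$$
We write $\mathrm{osc}_W$ for the supremum minus the infimum over $W$.

**Lemma A.2 (Gain inequality).** $v(A)\le V(A)\Gamma(A)/2$.

*Proof.* We have $v(A)=\sum_j\int_{I_j}\mathrm{Cov}(f,\mathbf 1\{X_j>c\}\mid A)\,df_j(c)$, and each covariance is at most $\Gamma(A)/2$ in absolute value. ∎

**Lemma A.3 (Location of a cut).** *Suppose the split $(j,c)$ of $A$ satisfies (E1). Let $\ell$ be the length of the shorter of the two parts of $I_j$. Then $\ell\ge\lambda/3$, and there is an interval $W\subseteq I_j$, all of whose points are within $288\ell$ of $c$, such that*
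$$\frac{v(A)}2\le\nu_j(W)+8|W|^\gamma\min\Big\{\sqrt{3v(A)},\ \sum_{i\ne j}\nu_i(I_i)\Big\}.\tag{3}$$

*Proof.* The oscillation of $f$ is at most one. Hence $\lambda/2\le D^2\le\min\{P(A_L),P(A_R)\}\le3\ell/2$.

Let $g(t)=\mathbb E[f\mid A,X_j=t]-\bar f_A$. Let $q\le\frac12$ be the conditional mass of the lighter child, and let $e$ be the conditional mean of $g$ on that child. Then
$$\Gamma(A,j,c)^2=\frac{qe^2}{1-q}\le2qe^2\le e^2 .$$
Let $W$ be the end segment of $I_j$, on the side of this child, with conditional mass $\min\{1,32q\}$. The conditional density of $X_j$ is within a factor $3$ of uniform. So $|W|\le96q|I_j|\le288\ell$, and $c$ lies in the closure of $W$.

We claim that $\mathrm{osc}_Wg\ge|e|/2$. If $W=I_j$, this holds because $g$ has mean zero. Otherwise, a smaller oscillation would make the mean of $g$ on $W$ exceed $|e|/2$ in absolute value. The split that cuts off $W$ would then have $\Gamma^2>8qe^2\ge4\Gamma(A,j,c)^2$, contradicting (E1). By the claim, (E1) and Lemma A.2,
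$$\mathrm{osc}_Wg\ge\Gamma(A)/4\ge v(A)/2 .$$

Now let $Q$ be the uniform law on $\prod_{i\ne j}I_i$, and let $h$ be $\sum_{i\ne j}f_i$ centered under $Q$. Up to an additive constant,
$$g(t)=f_j(t)+\int h\,\frac{p(t,\cdot)}{\int p(t,\cdot)\,dQ}\,dQ .$$
Between $t$ and $t'$ the ratio changes by at most $8|t-t'|^\gamma$. Therefore $\mathrm{osc}_Wg\le\nu_j(W)+8|W|^\gamma\int|h|\,dQ$.

Clearly $\int|h|\,dQ\le\sum_{i\ne j}\nu_i(I_i)$. Also, $\int h^2dQ$ is at most the variance of $f$ under the uniform law on $A$, by independence of the coordinates. That variance is at most $3v(A)$. ∎

We now work on $\mathcal E$. Set
$$\rho=\lambda^\alpha,\qquad N=\rho^{-1/(2\bar\gamma)},\qquad \Lambda=\log(e/\lambda),$$
so that $\lambda N^{d-1}=\rho^2$. Obtain $T'$ from $T_\lambda$ by also stopping at every node with $v(A)\le\rho$.

**Step 1: Two kinds of split.** By (3), each split of $T'$ is of one of two kinds:

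1. $\nu_j(W)\ge\rho/4$;
2. $|W|^\gamma\ge\sqrt\rho/56$ and $\sum_{i\ne j}\nu_i(I_i)\ge\rho/32$.

Quantiles of $\nu_j$ give a set $Z_j^0$ of at most $4/\rho$ points that meets every interval $(u,w]$ of $\nu_j$-mass at least $\rho/4$. Adding an equally spaced grid gives a set $Z_j$ of at most $CN$ points that meets $W$ for both kinds of split.

**Step 2: A potential.** For a finite set $Z$ and $I=(u,w]$, define
$$\phi_Z(I)=300\sum_{z\in Z\cap I}\left[\log\Big(1+\frac{z-u}\lambda\Big)+\log\Big(1+\frac{w-z}\lambda\Big)\right]\le C|Z|\Lambda .$$
Cutting $I$ at $c$ lowers the bracket of each $z$ by at least $\log\big(1+\ell/(\lambda+|z-c|)\big)$. For $z\in W$, Lemma A.3 makes this at least $\log(1+1/291)\ge1/300$. The two parts $I_L,I_R$ therefore satisfy
$$\phi_Z(I)\ge\phi_Z(I_L)+\phi_Z(I_R)+\mathbf 1\{Z\cap W\ne\emptyset\}.\tag{4}$$
In particular, $\Phi_j=1+\phi_{Z_j}$ satisfies $\Phi_j(I)\ge\Phi_j(I_L)+\Phi_j(I_R)$ at every split of $T'$ on coordinate $j$.

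**Step 3: Counting leaves.** Define
$$U(A)=\sum_j\nu_j(I_j)\prod_{i\ne j}\Phi_i(I_i),\qquad U'(A)=\sum_j\phi_{Z_j^0}(I_j)\prod_{i\ne j}\Phi_i(I_i).$$
A split of $T'$ changes one factor of each product, and the parent's factor is at least the sum of the children's. So neither potential increases when a node is replaced by its children. By (4), $U'$ decreases by at least one at each split of the first kind. Consequently
$$\sum_{A\in T'}V(A)\le U\big((0,1]^d\big)\le C(N\Lambda)^{d-1},\tag{5}$$
and there are at most $CN^{d-1}\Lambda^d/\rho$ splits of the first kind.

A leaf created by a split of the second kind has $V(A)\ge\rho/32$, so (5) bounds the number of such leaves. Altogether,
$$\lambda|T'|\le C\lambda N^{d-1}\Lambda^d/\rho=C\rho\Lambda^d .$$

**Step 4: Bias and variance.** Let $B=\sum_{A\in T'}P(A)v(A)$. A leaf of $T'$ with $v(A)>\rho$ is also a leaf of $T_\lambda$. Lemma A.2, (E2), the Cauchy–Schwarz inequality, $V\le1$ and (5) give
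$$B\le\rho+\sqrt\lambda\sum_{A\in T'}V(A)\sqrt{P(A)}\le\rho+\sqrt{C\lambda(N\Lambda)^{d-1}}\le C\rho\Lambda^d .$$
Every further split of $T_\lambda$ lowers the total bias by $D^2\ge\lambda/2$. Hence $|T_\lambda|\le|T'|+2B/\lambda$. By (E2),
$$\int(\hat f_\lambda-f)^2p\le B+\lambda|T_\lambda|\le3B+\lambda|T'|\le C\rho\Lambda^d .$$
The complement of $\mathcal E$ contributes at most $4/n$ to the risk. ∎

### A.3 Proof of Theorems 4.2 and 4.3

The instances are indexed by a large integer $L$. Each works for every sample size $n\in[2^L,2^{L+2}]$.

**Lemma A.4 (A bounded function that is rough at all scales).** *There are $c_1>0$, a mean-zero function $M$ with $|M|\le\kappa/d$, and a set $G\subseteq(0,1]$ of measure at least $1-1/(100d)$, such that every interval $I$ meeting $G$ with $n|I|\ge16$ satisfies*
$$\omega(I)\ge c_1\big(L^{-1/2}+(n|I|)^{-1/4}\big).$$
*The constant $c_1$ depends only on $\kappa$ and $d$.*

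*Proof.* For $0\le l\le L$ let $\eta_l=\eta\,(L^{-1/2}+2^{-(L-l)/4})$, where $\eta>0$ is small. Then $\eta_l\le2\eta$ and $\sum_l\eta_l^2\le11\eta^2$.

Start from $M_0=0$. On each dyadic interval of length $2^{-l}$ where $|M_l|<\kappa/(2d)$, obtain $M_{l+1}$ by adding $\eta_l$ on the left half and $-\eta_l$ on the right half. Leave the other intervals unchanged. Put $M=M_{L+1}$. It has mean zero, and $|M|\le\kappa/(2d)+2\eta\le\kappa/d$.

Let $O=\{|M|\ge\kappa/(2d)\}$. Orthogonality of the increments and Chebyshev's inequality give $|O|\le44\eta^2d^2/\kappa^2$. Let $G$ be the complement of the union of all intervals $I$ with $|I\cap O|\ge|I|/4$. By the Vitali covering lemma this union has measure at most $20|O|$, which is below $1/(100d)$ for small $\eta$.

Suppose $I=(u,w]$ meets $G$ and $n|I|\ge16$. It contains a dyadic interval $J$ of length $2^{-l}\in(|I|/4,|I|/2]$. Here $l\le L$ and $2^{L-l}\le n|I|$. Since $J\not\subseteq O$, an increment was added on $J$, so the integrals of $M$ over its two halves differ by $\eta_l|J|$. This difference is a second difference of $c\mapsto\int_u^c(M-\bar M_I)$. Hence $4|I|\omega(I)\ge\eta_l|J|$, and $\omega(I)\ge\eta_l/16$. ∎

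Use this $M$ in model (2). The *fiber* of $z\in(0,1]^S$ is $\{x:x_S=z\}$.

**Lemma A.5 (The tree stays blind).** *Suppose that $\theta\le c_1/(10\sqrt L)$, that $|Y|\le b$ with $a\le b\le aL$, and that a decoy is offered at every node. Let*
$$m_*=\begin{cases}\log^3L&\text{if }|S|=1\text{ and }b=a,\\ (b/a)^2L^{3/2}&\text{otherwise.}\end{cases}$$
*For large $L$ and each $z\in G^S$, with probability at least $0.99$, every CART tree has the following property. The fiber of $z$ lies either in one leaf, or in a blind node of volume less than $m_*/n$ that contains at most $4m_*$ observations. In particular, it meets at most $4m_*$ leaves.*

*Proof.* Consider the blind reference boxes with sides $(z_j-2^{-l_j},z_j+2^{-l_j}]\cap(0,1]$, where $j\in S$ and $0\le l_j\le L+2$. Apply Lemma A.1 to each with $t=\log(100(L+3)^d)$. All the conclusions hold together with probability at least $0.99$.

Let $A$ be a blind box containing the fiber, and let $m=n|A|$. Then $A$ lies in a reference box $R$ with $nP(R)\le4^d\max\{m,1\}$. If $m\ge m_*$, every split of $A$ therefore satisfies
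$$\Big|\hat D/\sqrt{|A|}-\Gamma\Big|\le\xi:=Cb\sqrt{\log(mL)/m}.$$
By Proposition 3.1 and Lemma A.4, the best value of $\Gamma$ on a decoy $j$ exceeds all values on coordinates outside $S$ by at least
$$ac_1\Big(\tfrac12L^{-1/2}+(n|I_j|)^{-1/4}\Big).$$
For large $L$ this margin is greater than $2\xi$. In the first case of the definition of $m_*$, we have $n|I_j|=m$ and $\xi=o(am^{-1/4})$, uniformly in $m\ge m_*$. In the second case, $\xi=O(aL^{-3/4}\sqrt{\log L})$.

So if $A$ is split, it is split on a decoy, and the fiber passes into a blind child. Starting from the root, this continues until we reach a leaf or a blind node with $m<m_*$. In the latter case, Lemma A.1 bounds the number of observations in the node by $\big(\sqrt{m_*}+C\sqrt{\log(m_*L)}\big)^2\le4m_*$. Every leaf contains an observation, which gives the last claim. ∎

For uniformly random $z$, the conclusion of Lemma A.5 thus fails with probability at most $0.02$. Call the fiber *good* when it holds.

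**Proof of Theorem 4.2.** Take the square wave with quadratic knots, and set
$$k=\lceil20\sqrt L/c_1\rceil,\qquad a=1/(48k),\qquad F=\{1\},\qquad S=\{2\},\qquad Y=f(X).$$
Then $P\in\mathcal P_0$, and Lemma A.5 applies with $m_*=\log^3L=o(k)$.

Let $h$ be a CART estimator with $|h|\le a$. Consider a line in direction $x_1$ inside a good fiber. On this line $h$ is constant on all but $4m_*$ blocks, and $\psi$ integrates to zero on every block. Hence $|\int h\psi\,dx_1|\le4am_*/k$. On any other line the integral is at most $a$. Therefore, for large $L$,
$$\mathbb E\int h\psi\,dx\le a\,(0.02+4m_*/k)\le a/4.\tag{6}$$
By linearity, (6) also holds for averages of such estimators. Since $\int f\psi\,dx=as\ge a/2$, $|\psi|\le1$ and $p\ge\frac12$,
$$\mathcal R_n(h,P)\ge\frac12\Big(\mathbb E\int(f-h)\psi\,dx\Big)^2\ge\frac{a^2}{32}.\tag{7}$$
This covers forests, whose leaf means lie in $[-a,a]$. It also covers every CART estimator, because clipping to $[-a,a]$ cannot increase the risk. Finally, $a^2\asymp1/\log n$. ∎

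**Proof of Theorem 4.3(a).** Keep these parameters, but take $S=\{2,\dots,d\}$ and $b=1$. Any two coordinates include a decoy, and now $m_*=O(L^{5/2})$.

For one tree, let $h$ have the population means $\bar f_A\in[-a,a]$ in its leaves. By Lemma A.1 with $R=(0,1]^d$ and $t=\log n$, the expected squared $L^2$ distance from $h$ to the fitted tree is at most $C/\log^2n=o(a^2)$.

The maximal blind nodes of volume less than $m_*/n$ are disjoint, so there are at most $n/\log^3n$ of them. Their total volume is $O(L^{-1/2})$. Every good fiber outside them lies in one leaf and contributes zero to $\int h\psi$. Hence each fitted tree $\hat f$ satisfies $\mathbb E\int\hat f\psi\le a(0.02+o(1))$, and (7) follows for the forest. ∎

**Proof of Theorem 4.3(b).** Keep $\psi$, $k$ and $a$, and take $F=\{1,3,4,5,6,7\}$, $S=\{2\}$ and $b=1$. The leaves cut a good fiber into at most $4m_*=O(L^{5/2})$ boxes. Those whose six sides in $F$ are all shorter than $4/k$ fill at most a fraction $4m_*(4/k)^6=O(L^{-1/2})$ of the fiber.

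Every other box has a side in $F$ that is at least half covered by whole blocks. On such a box, the mean squared distance from $f$ to any constant is at least $a^2/2$ under the uniform law. Integrating over good fibers and using $p\ge\frac12$ gives risk at least $ca^2$. ∎

**Proof of Theorem 4.3(c).** Take the sine profile with equal knots, and set
$$k=L^2,\qquad a=(2\pi k)^{-\beta},\qquad F=\{1\},\qquad S=\{2,\dots,d\},\qquad Y=f(X).$$
Then $f=a\sin(2\pi kx_1)$ has the stated smoothness, $\theta\le1/L$, and $m_*\le L^{3/2}=o(k)$. So (6) and (7) apply, and $a^2\asymp L^{-4\beta}$. ∎

**Proof of Theorem 4.3(d).** Let $(p^{(i)},f^{(i)})$ be the instance of Theorem 4.2 with index $L_i$ and amplitude $a_i$. Rescale it in $x_1$ to the strip $E_i=(2^{-i},2^{1-i}]\times(0,1]$. On $E_i$, for $i\ge1$, set
$$p=p^{(i)},\qquad Y=f=100^{-i}\big(1+f^{(i)}/100\big).$$
This defines a member of $\mathcal P_0$.

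Fix $i$ and let $n=2^{L_i+i+1}$. As $L_i\to\infty$, the following hold with probability tending to one, uniformly in the other indices.

- The number of observations in $E_i$ lies in $[2^{L_i},2^{L_i+2}]$.
- For each $r\le i$, the observations in $E_r$ and those in $\bigcup_{r'>r}E_{r'}$ form two groups whose sizes are within a factor two.
- Each of these groups has points on both sides of $x_2=\frac12$.

Consider a node containing exactly the two groups for some $r\le i$. After multiplication by $100^r$, their responses lie in $[0.99,1.01]$ and $[0,0.0101]$. Separating the groups gives mean squared error at most $10^{-4}$. So in an optimal partition of the responses into two sets, each group has a point within $0.02$ of its set's mean. The two means are thus within $0.04$ of $0$ and of $1$. An optimal partition assigns each point to the nearest mean, so it separates the groups.

A cut on $x_1$ achieves this separation and no cut on $x_2$ does. By induction on $r$, CART, if grown that far, has a node containing exactly the observations in $E_i$. This node covers $E_i$ except possibly for two end strips, whose expected relative mass is $O(2^{-L_i})$.

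Splits are invariant under increasing affine maps of $x_1$ and $Y$. The subtree at this node is therefore a CART tree for a sample from the $i$th instance. Let $\mathcal L$ be the smallest squared $L^2$ error of a CART estimator for that sample. Then $\mathcal L\le a_i^2$. Given any sample size in the stated range, (7) shows that $\mathcal L$ has mean at least $a_i^2/32$.

After clipping, the exceptional event and the end strips cost only $o(a_i^2)$. Every CART estimator thus has risk at least
$$2^{-i}100^{-2(i+1)}a_i^2\big(\tfrac1{32}-o(1)\big)\ge c_i/\log n,$$
where $c_i>0$ depends only on $i$. Choose each $L_i$ large enough that this holds and $\epsilon_n\le c_i$. ∎

### A.4 Proof of Theorem 4.4

Use the sine profile with quadratic knots. Set $a=1/(16k)$, $S=\{2,\dots,d\}$ and $Y=f(X)$, with $k$ large. We construct $P\in\mathcal P_\gamma$ and a length $\ell_*\le Ck^{-1/\bar\gamma}$ such that every blind box satisfies
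$$\sup_c\Gamma(A,1,c)\le\frac{10a}k,\qquad\text{and}\qquad \Gamma(A)>\frac{20a}k\ \text{ if }\ \max_{j\in S}|I_j|\ge\ell_*.\tag{8}$$

**Step 1: The case $\gamma\ge\frac12$.** Take $p=1$ and $f=a\psi(x_1)+\sum_{j\ge2}x_j/(2d)$. The linear part is independent of $X_1$ on blind boxes, so Proposition 3.1 with $M=0$ gives the first bound. The midpoint split of $I_j$ has $\Gamma=|I_j|/(8d)$, which gives the second with $\ell_*=Ck^{-2}$.

**Step 2: The case $\gamma<\frac12$.** Use (2) with $F=\{1\}$ and the Takagi-type sum
$$M(t)=\eta\sum_{l=0}^{L}\Big(\mathrm{dist}(2^lt,\mathbb Z)-\tfrac14\Big),\qquad\eta=\frac{4000}k .$$
Here $L$ is the largest integer with $2^{L\gamma}\le c_2k$. The $\gamma$-Hölder constant of $M$ is at most $\eta\sum_{l\le L}2^{l\gamma}$, which is below $1/(2d)$ for small $c_2$. Moreover, $\|M\|_\infty=O(\log k/k)$, and $\psi$ has Hölder constant $O(k^{2\gamma})$. Since $2\gamma<1$, we have $P\in\mathcal P_\gamma$ for large $k$.

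Let $\ell_*=2^{2-L}$. An interval $I$ with $|I|\ge\ell_*$ contains a dyadic interval $J$ with $|J|=2^{-l}>|I|/4$ and $l\le L$. Integrate $M$ against the signs $(-,+,+,-)$ on the four quarters of $J$. Terms of level below $l$ are affine on $J$ and contribute zero. Terms of level above $l$ have equal integrals on the quarters and also contribute zero. Level $l$ contributes $\eta|J|/8$.

The same integral is at most $6|I|\omega(I)$. Hence $\omega(I)\ge\eta/192>20/k$, and Proposition 3.1 gives (8).

**Step 3: No cut on $x_1$.** Work on $\mathcal E$, and suppose $T_\lambda$ cuts a blind box on $x_1$. By (E1) and (8), all its sides in $S$ are shorter than $\ell_*$. Then
$$\lambda/2\le D^2\le\ell_*^{\,d-1}(10a/k)^2\le Ck^{-4-(d-1)/\bar\gamma}=Ck^{-2/\alpha}.$$
This is false for $k=\lceil C'\lambda^{-\alpha/2}\rceil$ with $C'$ large. So on $\mathcal E$ the estimator does not depend on $x_1$, and its error is at least $a^2s/2\ge c\lambda^\alpha$. ∎

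### A.5 Proof of Proposition 3.1

On a blind box, the coordinates outside $S\cup\{1\}$ are uniform and independent of everything else. Let $\mu=\sum_{j\in S}\bar M_{I_j}$, so that $|\mu|\le\frac12$. Given $A$, the variable $X_1$ has density $1+\mu\psi$, and $\bar f_A=as\mu$. Thus
$$\mathrm{Cov}(f,\mathbf 1\{X_1\le c\}\mid A)=a\int_0^c(\psi-s\mu)(1+\mu\psi).$$
The integrand has integral zero on every block and is at most $9/4$ in absolute value. The covariance is therefore at most $\frac94a\delta(c)$ in absolute value. Since $q(1-q)\ge\frac14\min\{c,1-c\}$, we get $\Gamma(A,1,c)\le5a\theta$.

For $j\in F\setminus\{1\}$ the same computation applies with $\mu=0$. For $j\notin F\cup S$ the covariance is zero.

For $j\in S$, the variable $X_j$ is uniform on $I_j$ given $A$, and
$$\mathbb E[f\mid A,X_j=t]-\bar f_A=as\,\big(M(t)-\bar M_{I_j}\big).$$
Some cut therefore has covariance $as\,\omega(I_j)$ in absolute value. Since $\sqrt{q(1-q)}\le\frac12\le s$, that cut has $\Gamma\ge a\,\omega(I_j)$. ∎
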